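# Online Uniform Sampling with Improving Predictions: An Optimal Algorithm and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In *online uniform sampling* (OUS), a budget of treatment probability must be spread evenly over an unknown number of risk times. Liu, Gan, Keyvanshokooh and Murphy gave algorithms that use one prediction interval, and left open the case of intervals that improve over time. We determine how much can be gained when every interval locates the number of *remaining* risk times within a factor $K$. Suppose the largest sampling probability may be at most $D$ times the smallest. If $D\ge K$, the whole budget can always be spent. If $D<K$ and the initial interval also has ratio $K$, the optimal competitive ratio over long horizons is
$$1-\frac{(K-D)^2}{K\,(K-D+D\ln D)}.$$
A deterministic algorithm attains this ratio. No randomized algorithm, even with a soft budget, exceeds it by more than $O(1/L)$, where $L$ is the lower end of the initial interval. We also find the optimal ratio for narrower initial intervals, and for the logarithmic uniformity penalty of Liu et al. at every strength.

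## 1 Introduction

A mobile health application can interrupt its user only a few times a day. It should do so at risk times and give all of them about the same chance of treatment, without knowing how many there will be [4]. Liu et al. [5] cast this task as the OUS problem. Given a single interval containing the number of risk times, they report competitive ratios of about $0.40$, $0.37$ and $0.26$, depending on its upper end.

Forecasts, however, are revised during the day, and [5] closes by asking how to use intervals that improve over time. The difficulty is that every reaction to a revision makes the probabilities less uniform. For example, dividing the remaining budget by the current forecast can make the probabilities vary by a polynomial factor, even if every forecast is correct within a constant factor (Remark 3.5).

**Contributions** We answer the question for forecasts of bounded relative error. **First**, we give a deterministic algorithm that keeps its probabilities between a floor and a ceiling, and moves them apart only when the forecasts force it to. Its competitive ratio is explicit. **Second**, we prove a matching lower bound on the loss of every algorithm. Together these results determine the optimal deterministic and randomized ratios over long horizons, under a cap on non-uniformity, the penalty of [5], or both. For $K=4$ and $D=3$, an algorithm that ignores the revisions can guarantee at most $50\%$ of the budget. One that fixes its floor and ceiling in advance can guarantee at most $75\%$. The optimum is $94.2\%$.

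**Outline** Section 2 sets up the model. Section 3 presents the algorithms, Section 4 the lower bound, and Section 5 a numerical comparison. The proofs are in the appendices.

### 1.1 Related Work

**Online Uniform Sampling** Liao et al. [4] proposed a heuristic based on point forecasts. The objective, soft budget and benchmark used here are from [5]. Balseiro, Kroer and Kumar [1] study resource allocation with a horizon in a fixed interval, where the goal is reward rather than uniformity.

**Sequential Fair Allocation** Sinclair, Jain, Banerjee and Yu [6] divide a resource among stochastic arrivals and study the order of the trade-off between additive envy and waste. Their algorithm computes two *guardrails* in advance, and allocates the upper one whenever the lower one remains affordable afterwards. Our spending rule follows that idea. Against adversarial forecasts, guardrails fixed in advance are suboptimal (Section 5), and the main task is to find how they should move.

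**Predictions That Arrive Over Time** Feng, Manshadi, Niazadeh and Neyshabouri [3] study adversarial sequences of prediction intervals in a staffing problem, and we adopt their view of forecasts. In their base model, an adversary that changes direction once is optimal, and the value is given by a linear program. In OUS, each decision constrains all later ones from above and below, and our lower bound uses arbitrarily many changes of direction. Benomar et al. [2] study continually updated progress estimates in scheduling.

## 2 Problem Framework

### 2.1 The Online Optimization Problem

Let $b>0$ be the budget and $\tau^*$ the unknown number of risk times. At risk time $i$ the algorithm chooses $p_i\in(0,1)$. The *distortion* of a run is $\delta=\max_i p_i/\min_i p_i$. For a penalty strength $\sigma\ge0$ and a cap $D\in[1,\infty]$, the problem is
$$\max\ \ \mathrm{SOL}=\sum_{i=1}^{\tau^*}p_i-\sigma\ln\delta\qquad\text{subject to}\qquad \mathbb E\Big[\sum_{i=1}^{\tau^*}p_i\Big]\le b,\quad \delta\le D\ \text{ almost surely}.\tag{1}$$
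For $D=\infty$ this is the problem of [5] with their tuning parameter $\sigma$. Their default choice $\sigma=1/\tau^*$ is treated in Theorem 4.2(c).

### 2.2 Offline Clairvoyant and Competitive Ratio

A clairvoyant sets $p_i=b/\tau^*$ and obtains $b$. An algorithm is *$\gamma$-competitive* if, on every instance, it is feasible and $\mathbb E[\mathrm{SOL}]\ge\gamma b$. Instances are fixed in advance, and expectations refer to the algorithm's randomness.

### 2.3 With Improving Predictions

The algorithm is given $K>1$ and an initial interval $[L_0,U_0]=[L,U]$ with $L<U\le KL$. Before choosing $p_i$, it sees an updated interval $[L_i,U_i]$ with real endpoints.

**Definition 2.1.** An *instance* consists of an integer $\tau^*$ and nested intervals $[L_0,U_0]\supseteq\dots\supseteq[L_{\tau^*},U_{\tau^*}]\ni\tau^*$ such that
$$L_i\ge i\qquad\text{and}\qquad U_i-i\le K\,(L_i-i)\qquad\text{for all }i.\tag{2}$$

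The width of the $i$th interval is thus at most $(K-1)(\tau^*-i)$. For example, (2) holds if the day has a known number of episodes, each containing between $n$ and $Kn$ risk times, and each count is seen when its episode begins. Condition (2) implies that the last risk time is recognized when it occurs. Remark 3.4 removes this requirement.

We assume $L>b\min\{D,K\}$, which serves only to keep our probabilities below one. Write
$$\rho=\frac{U-L}{K-1},\qquad t_0=L-\rho,\qquad \theta=\frac{t_0}{\rho}=\frac{KL-U}{U-L}.$$
The initial interval satisfies (2) exactly for $i\le t_0$, so updates can be withheld until then. If $U=KL$, then $\theta=0$.

## 3 Learning-Augmented Algorithms

Both algorithms maintain a proxy $r_i$ for the number of remaining risk times. The proxy falls by between $1/K$ and $1$ at each step, however abruptly the intervals change.

### 3.1 Spending the Whole Budget

> **Algorithm 1: Full Spending**
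>
> **Input:** $b$, $[L,U]$. **Initialize:** $r_0=L$, $K_0=U/L$.
>
> **For** $i=1,\dots,\tau^*$:
> 1. Set $K_i=\max\{K_{i-1},(U_i-i)/(L_i-i)\}$, where $0/0=1$.
> 2. Set $r_i=\max\{r_{i-1}-1,\ (U_i-i)/K_i\}$.
> 3. Output $p_i=(b/L)(r_{i-1}-r_i)$.

**Lemma 3.1.** *On every instance, Algorithm 1 spends exactly $b$ and has distortion at most $K$.*

The algorithm does not need to know $K$. It settles the case $\sigma=0$, $D\ge K$.

### 3.2 Moving Guardrails

In the remaining cases, budget must be traded against uniformity. For $\varepsilon>0$, write $h(\delta)=\varepsilon-\sigma\ln\delta$. A *target* is a pair $(\varepsilon,A)$ with $1\le A<K$ and $h(A)\ge0$. A deterministic algorithm *meets* the target if, on every instance,
$$\delta\le A\qquad\text{and}\qquad 0\le b-\sum_i p_i\le h(\delta).$$
This implies $\mathrm{SOL}\ge b-\varepsilon$.

Let $w(s)=\sigma e^{s/\sigma-1}$ for $0\le s<\sigma$, and $w(s)=s$ for $s\ge\sigma$. A target determines thresholds $s_0\le s_1\le s_2$ by
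$$s_0=\frac{A\,h(A)}{K-A},\qquad w(s_2)=\frac{K-1}{K-A}\,w(s_0),\qquad s_1=\min\{s_2,\max\{s_0,\sigma\}\}.$$
Both $w(s_0)$ and $s_2$ are positive. Define
$$f(s)=\begin{cases}A,& s\le s_0,\\[2pt] \max\Big\{\tfrac12,\ K-(K-A)\dfrac{w(s)}{w(s_0)}\Big\},& s\ge s_0,\end{cases}\qquad G(s)=\int_0^s\frac{K}{f(v)}\,dv .$$
Then $f(s_2)=1$. The truncation at $1/2$ is only a convenience for the proofs. Finally, let
$$H(s)=\begin{cases}G(s_1)-s_1+s,& s\le s_1,\\ G(s),& s\ge s_1,\end{cases}\qquad\qquad B(\varepsilon,A)=G(s_2)+\theta s_2 .$$

> **Algorithm 2: Moving Guardrails**
>
> **Input:** $b$, $K$, $\sigma$, $[L,U]$, and a target with $B(\varepsilon,A)=b$.
>
> **Initialize:** $R_0=b$, $r_0=L$, $M_0=s_2/\rho$.
>
> **For** $i=1,\dots,\tau^*$:
> 1. Set $r_i=\max\{r_{i-1}-1,\ (U_i-i)/K\}$.
> 2. If $i\le t_0$, set $p_i=M_i=M_0$.
> 3. Otherwise, let $M_i$ be the least $M\ge M_{i-1}$ with $M+H(Mr_i)\ge R_{i-1}$, and set $p_i=\min\{M_i,\ R_{i-1}-G(M_ir_i)\}$.
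> 4. Output $p_i$ and set $R_i=R_{i-1}-p_i$.

Here $R_i$ is the remaining budget and $M_i$ is the ceiling. The algorithm spends as much as the ceiling allows, while reserving $G(M_ir_i)$ in case the day is long. It raises the ceiling only if more than $H(M_ir_i)$ would otherwise remain.

To motivate $f$, take $\sigma=0$ and a state with budget $G(Mr)$ and floor $M/f(Mr)$. If $r$ falls at rate $1/K$, we want to spend at the floor and keep the ceiling fixed, which requires $G'=K/f$. If $r$ falls at rate $1$, we want to spend at the ceiling and keep the floor fixed, which requires $G'=f\cdot(s/f)'$. The two requirements agree when $K-f(s)$ is proportional to $s$.

We first establish feasibility.

**Lemma 3.2.** *Algorithm 2 meets its target, and its outputs lie in $(0,Ab/L]$.*

Let $A(\varepsilon)=\min\{D,e^{\varepsilon/\sigma}\}$, with $A(\varepsilon)=D$ if $\sigma=0$. Let $\varepsilon^*$ be the least solution of $B(\varepsilon,A(\varepsilon))=b$, and put
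$$\mathcal X_\sigma=1-\varepsilon^*/b.$$
When $\sigma=0$ and $D\ge K$, we instead put $\mathcal X_0=1$ and use Algorithm 1.

**Theorem 3.3.** *Suppose $\sigma>0$ or $D<K$. Then $\varepsilon^*$ exists, and Algorithm 2 with target $(\varepsilon^*,A(\varepsilon^*))$ is $\mathcal X_\sigma$-competitive. In particular:*

*(a) If $\sigma=0$ and $D<K$, then*
$$\mathcal X_0=1-\frac{(K-D)^2}{K(K-D+D\ln D)+\theta D(K-1)}.\tag{3}$$

*(b) If $\sigma>0$ and $D\ge K$, then $\mathcal X_\sigma=1-\frac\sigma b\ln A$. Here, with $Z=K-e(K-A)$, the number $A\in(1,K)$ is the unique solution of*
$$\frac b\sigma=\begin{cases}\ln A+(1+\theta)\ln\dfrac{K-1}{K-A},& Z\le1,\\[8pt] 1+\ln A+\dfrac{Z\ln Z+\theta(K-1)}{K-Z},& Z\ge1.\end{cases}\tag{4}$$

**Remark 3.4 (Forecasts that never become exact).** Suppose the updates satisfy only $U_i-i\le K(L_i-i)+\Delta$, for a known integer $\Delta\ge0$. Then the ratio $\mathcal X_\sigma-\Delta/L$ is attainable. Our lower bounds still apply to this larger class of instances. For fixed $\sigma$, the limiting optimal ratios are therefore unchanged when $\Delta=o(L)$.

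**Remark 3.5 (Re-solving fails).** A natural rule, in the spirit of [4], is $p_i=R_{i-1}/(1+\hat n_i)$, where $\hat n_i$ is a fixed weighted arithmetic or geometric mean of $L_i-i$ and $U_i-i$. Every such rule has worst-case distortion $\Omega(\rho^{(K-1)/(K+1)})$. Both remarks are proved in Appendix E.

## 4 Lower Bound

We now show that $B(\varepsilon,A)$ is asymptotically the largest budget with which any algorithm can meet a target.

**Lemma 4.1.** *Let $(\varepsilon,A)$ be a target with $h(A)>0$. If a deterministic algorithm with positive outputs, not necessarily below one, meets it, then*
$$b\le B(\varepsilon,A)+C/\rho.$$
*The constant $C$ depends only on $K,\sigma,\theta,\varepsilon,A$ and an upper bound on $b$.*

At each step, the adversary keeps one endpoint fixed and moves the other as little as (2) allows. A large past probability obliges the algorithm to hold a large reserve, while a small past probability limits how much it can still spend. Comparing the two at every node of the resulting binary tree shows that no algorithm can widen its range of probabilities much faster than $f$ prescribes.

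**Theorem 4.2.** *Fix $b$, $K$, $D$ and $U/L$, and let $L\to\infty$.*

*(a) For every fixed $\sigma\ge0$, the optimal competitive ratio of deterministic algorithms tends to $\mathcal X_\sigma$.*

*(b) For every fixed $\sigma\ge0$, the optimal competitive ratio of randomized algorithms is $\mathcal X_0\pm O(1/L)$.*

*(c) For $\sigma=1/\tau^*$ and $D=\infty$, the optimal competitive ratio of deterministic algorithms is $1-(1+o(1))\dfrac{\ln K}{bL}$.*

In particular, the distortion $K$ in Lemma 3.1 is optimal. Any smaller fixed cap forces a constant fraction of the budget to go unspent.

**Remark 4.3 (The role of randomization).** The limit in (b) does not depend on $\sigma$. Under a soft budget, an algorithm can concentrate its spending on a small random fraction of days and pay the penalty only on those days. A cap cannot be evaded in this way, and for $\sigma=0$ randomization gains at most $O(1/L)$.

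## 5 Numerical Comparison

**Benchmarks** Take $\sigma=0$ and integers $L$ and $U=KL$. We compare (3) with upper bounds for two restricted classes of algorithms.

- *Ignoring the updates.* An algorithm that spends $S$ on the first $L$ risk times must spend at least $S/(DL)$ on each of the next $U-L$. Its ratio is at most $D/(D+K-1)$.
- *Fixed guardrails.* An algorithm that commits in advance to a range $[a,Da]$ needs $aU\le b$, and spends at most $DaL$ when $\tau^*=L$. Its ratio is at most $D/K$.

Both bounds extend to randomized algorithms by taking expectations. The table evaluates these formulas and involves no simulation.

| $K$ | $D$ | Ignoring updates (at most) | Fixed guardrails (at most) | Optimum $\mathcal X_0$ |
|---|---|---|---|---|
| 2 | 1.25 | 0.556 | 0.625 | 0.727 |
| 2 | 1.5 | 0.600 | 0.750 | 0.887 |
| 4 | 2 | 0.400 | 0.500 | 0.705 |
| 4 | 3 | 0.500 | 0.750 | 0.942 |
| 10 | 3 | 0.250 | 0.300 | 0.524 |

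As $D\uparrow K$, fixed guardrails waste at least a fraction $1-D/K$ of the budget, while the optimal waste is asymptotic to $(1-D/K)^2/\ln K$. As $K\to\infty$ with $D$ fixed, moving the guardrails improves the ratio by a factor $1+\ln D$.

**Conclusion and Future Work** We have determined the optimal competitive ratio of OUS over long horizons when forecasts of the remaining risk times have bounded relative error. We do not know a closed form when the slack $\Delta$ is proportional to $L$. It also remains open whether randomization helps against the penalty when the budget must hold on every run.

## A Properties of $f$ and $G$

Put $q(s)=s/f(s)$.

**Lemma A.1.**

1. *$f$ is nonincreasing and Lipschitz, with values in $[1/2,A]$. The function $q$ is an increasing Lipschitz bijection of $[0,\infty)$. The function $G$ is convex with $1<G'\le2K$, and $H\ge G$.*
2. *$fq'\le G'$ almost everywhere, with equality on $(s_1,s_2)$.*
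3. *$G(s)-s\le h(f(s))$ on $[0,s_1]$, and $G(s)-s\ge h(f(s))$ on $[s_0,s_2]$.*

*Proof.* Part 1 follows from the definitions, since $f$ is eventually constant.

Where $f$ is constant, $fq'=1<G'$. Elsewhere $-f'=(K-f)/\max\{\sigma,s\}$, so
$$fq'=1+\frac{s}{\max\{\sigma,s\}}\cdot\frac{K-f}{f}\le\frac Kf,$$
with equality when $s\ge\sigma$. This gives part 2.

On $[0,s_0]$ we have $G(s)-s=(K/A-1)s\le h(A)$, with equality at $s_0$. On $(s_0,s_2)$, the derivative of $G(s)-s-h(f(s))$ is
$$\frac{K-f}{f}\Big(1-\frac{\sigma}{\max\{\sigma,s\}}\Big).$$
It is nonnegative, and it vanishes on $(s_0,s_1)$. This gives part 3. ∎

## B Proof for Algorithm 1

*Proof of Lemma 3.1.* Consider any sequence $1\le K_0\le K_1\le\dots\le K$ with $U_i-i\le K_i(L_i-i)$. This covers Algorithm 1, and also Algorithm 2 with $K_i\equiv K$. We claim that
$$\frac{U_i-i}{K_i}\le r_i\le L_i-i\qquad\text{and}\qquad \frac1K\le r_{i-1}-r_i\le1.\tag{5}$$
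The first pair of inequalities holds at $i=0$. Assume it at $i-1$. By nesting, $r_{i-1}-1\le L_i-i$, which gives the first pair at $i$. Nesting also gives
$$U_i-i\le K_{i-1}r_{i-1}-1\le K_ir_{i-1}-1.$$
Hence $r_{i-1}-1\le r_i\le r_{i-1}-1/K_i$, which proves (5).

By (5), $r_{\tau^*}=0$. The outputs of Algorithm 1 therefore sum to $(b/L)r_0=b$, and they lie in $[b/(KL),\,b/L]$. ∎

## C Proof for Algorithm 2

### C.1 Proof of Lemma 3.2: Feasibility

Call a triple $(M,r,R)$ *good* if $x=Mr\le s_2$ and there is $v\in[x,\max\{x,s_1\}]$ such that
$$G(x)\le R\le x+G(v)-v,\qquad\text{and all outputs so far lie in }[M/f(v),\,M].\tag{6}$$
Since $G(s)-s$ is increasing, a good triple satisfies $R\le H(x)$.

Let $i_0=\lfloor t_0\rfloor+1$. Then $i_0\le\tau^*$, because $t_0<L$. We prove by induction that $(M_i,r_i,R_i)$ is good for $i\ge i_0$.

To handle a fractional $t_0$, set $(\lambda,r)=(i_0-t_0,\rho)$ if $i=i_0$, and $(\lambda,r)=(1,r_{i-1})$ if $i>i_0$. In both cases let
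$$M=M_{i-1},\qquad x=Mr,\qquad R=R_{i-1}-(1-\lambda)M.$$
For $i=i_0$ we get $x=s_2$ and $R=b-t_0M_0=G(s_2)$, so $(M,r,R)$ is good with $v=s_2$. For $i>i_0$ it is good by induction.

Write $(M',r',R')=(M_i,r_i,R_i)$ and $x'=M'r'$. We have
$$\lambda/K\le r-r'\le\lambda.\tag{7}$$
For $i>i_0$ this is (5). For $i=i_0$, note that $r_j=L-j$ for $j\le t_0$. Thus $r_{i_0-1}-1=\rho-\lambda$, while $(U_{i_0}-i_0)/K\le(U-i_0)/K=\rho-\lambda/K$.

The spending rule ensures $R'\ge G(x')$ and $p_i\le M'$. There are three cases.

**Case 1: $M'=M$ and $R'=G(x')$.** By (6), (7) and convexity of $G$,
$$p_i\ge(1-\lambda)M+G(x)-G(x')\ge(1-\lambda)M+\frac{KM(r-r')}{f(x')}\ge\frac{M}{f(x')}.$$
The last step uses $f(x')\ge1$. Since $f(x')\ge f(v)$, the new triple is good with $v'=x'$.

**Case 2: $M'=M$ and $R'>G(x')$.** Here $p_i=M$, so $R'=R-\lambda M$. By (7),
$$R'-x'\le R-x\le G(v)-v.$$
The choice of $M'$ gives $R'\le H(x')$. Thus $G(x')<H(x')$, which forces $x'<s_1$ and $R'-x'\le G(s_1)-s_1$. The new triple is good with $v'=\min\{v,s_1\}$.

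**Case 3: $M'>M$.** By minimality, $M'+H(x')=R_{i-1}$. Hence $p_i=M'$ and $R'=H(x')$, and
$$H(x)-H(x')\ge R-R'=M'-(1-\lambda)M\ge\lambda M'.$$
In particular, $x'<x$. Let $\tilde f(s)=f(\max\{s,s_1\})$. By Lemma A.1(2), $H'=\tilde f\cdot(s/\tilde f)'$ almost everywhere on $[0,s_2]$. As $\tilde f$ is nonincreasing,
$$\lambda M'\le\tilde f(x')\Big(\frac{Mr}{\tilde f(x)}-\frac{M'r'}{\tilde f(x')}\Big).$$
Since $\lambda+r'\ge r>0$, this yields
$$\frac{M'}{\tilde f(x')}\le\frac{M}{\tilde f(x)}.$$
Because $M'>M$, we must have $\tilde f(x')>\tilde f(x)$. So $x>s_1$ and $v=x$. Take $v'=\max\{x',s_1\}$. Then $R'=x'+G(v')-v'$, and $[M'/f(v'),M']$ contains $[M/f(v),M]$. The new triple is good.

At the last risk time, $x=0$ and $v\le s_1$. By (6) and Lemma A.1(3), we have $\delta\le f(v)\le A$ and
$$0\le R_{\tau^*}\le G(v)-v\le h(f(v))\le h(\delta).$$
All outputs are positive by (6). The smallest is at most $b/L$, so the largest is at most $Ab/L$. ∎

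### C.2 Proof of Theorem 3.3: Competitive Ratio

The function $B$ is continuous on the set of targets, and $s_2\le B\le(K+\theta)s_2$. Along the targets $(\varepsilon,A(\varepsilon))$, we have $s_2\to0$ as $\varepsilon\to0$. If $D<K$, then $s_2\ge s_0\to\infty$ as $\varepsilon\to\infty$. If $D\ge K$ and $\sigma>0$, then $A(\varepsilon)\to K$ and $s_2\to\infty$ as $\varepsilon\uparrow\sigma\ln K$. Hence $\varepsilon^*$ exists, and
$$B(\varepsilon,A(\varepsilon))<b\qquad\text{for }0<\varepsilon<\varepsilon^*.\tag{8}$$
Since $A(\varepsilon^*)\le\min\{D,K\}$, Lemma 3.2 gives feasibility and the competitive ratio.

**Part (a).** Here $A=D$, $s_0=D\varepsilon/(K-D)$ and $s_2=s_0(K-1)/(K-D)$. On $[s_0,s_2]$ we have $f(s)=K-(K-D)s/s_0$. Therefore
$$B=s_0\Big(\frac KD+\frac{K\ln D+\theta(K-1)}{K-D}\Big)=\varepsilon\,\frac{K(K-D+D\ln D)+\theta D(K-1)}{(K-D)^2},$$
which gives (3).

**Part (b).** Here $\varepsilon=\sigma\ln A$ and $s_0=0$. If $Z\le1$, then $s_1=s_2=\sigma\ln\frac{K-1}{K-A}$, and Lemma A.1(3) gives $G(s_2)=s_2+\varepsilon$.

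If $Z\ge1$, then $s_1=\sigma$, $f(\sigma)=Z$ and $G(\sigma)=\sigma+\sigma\ln(A/Z)$. On $[\sigma,s_2]$ we have $f(s)=K-(K-Z)s/\sigma$, so
$$s_2=\frac{\sigma(K-1)}{K-Z},\qquad G(s_2)=G(\sigma)+\frac{K\sigma\ln Z}{K-Z}.$$
Substituting into $B=b$ gives (4). Its right side is strictly increasing in $A$, so the solution is unique. ∎

## D Proof of the Lower Bound

### D.1 Proof of Lemma 4.1

The letter $C$ denotes constants with the dependence stated in the lemma. We may assume that $\rho$ is large. Since $h(A)>0$, we have $s_0>0$. On every instance, all outputs are at most $Ab/L\le C/\rho$.

**The tree.** Let $r_{\min}=1/(K-1)$ and $i_0=\lfloor t_0\rfloor+1$. Before risk time $i_0$, the adversary repeats $[L,U]$. From then on, it shows intervals $[i+r,\ i+Kr]$ with $r\ge r_{\min}$. A *node* is such a history. The root is at time $i_0$ and has $r=L-i_0\in[\rho-1,\rho)$. A node has up to two children, each present if its parameter is at least $r_{\min}$:

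- the *early* child, with parameter $r-1$, which keeps the lower endpoint;
- the *late* child, with parameter $r-1/K$, which keeps the upper endpoint.

These intervals are nested and satisfy (2). Each has length at least one, so it contains the integer $\lceil i+r\rceil>i$. We can *complete* any node to an instance by announcing $\tau^*=\lceil i+r\rceil$ from the next risk time on.

At a node, let $M$ and $m$ be the largest and smallest of $p_1,\dots,p_i$, and let $R=b-\sum_{j\le i}p_j$. Since the node can be completed, $M/m\le A$ and $R\ge0$. Define
$$x=Mr,\qquad y=q^{-1}(mr),\qquad \phi=\max\{x-y,0\}.$$
If $\phi>0$, then $A\ge M/m=x/q(y)>f(y)$. Thus
$$\phi>0\quad\Longrightarrow\quad f(y)<M/m\ \text{ and }\ x>y>s_0.\tag{9}$$
In that case $1/r=M/x\le C/\rho$. So at every node,
$$\phi/r\le C\phi/\rho.\tag{10}$$
Let $\Phi_j$ be the largest $\phi$ among nodes at time $j$, and let $S_i=1+\sum_{j>i}\Phi_j$.

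**Step 1: The reserve cannot be small.** We show that every node at time $i$ satisfies
$$R\ge G(x)-CS_i/\rho.\tag{11}$$
Follow late children as far as possible, and index them by $k=1,\dots,N$. Subscripts now refer to these nodes, and $r_k=r-k/K$ for $k\le N+1$. We have $y_k+\phi_k\ge x_k\ge Mr_k$. Since $q$ is increasing and Lipschitz, (10) gives
$$p_{i+k}\ge m_k=\frac{q(y_k)}{r_k}\ge\frac{M}{f(Mr_k)}-\frac{C\phi_k}{\rho}.$$
By convexity of $G$, we have $M/f(Mr_k)\ge G(Mr_k)-G(Mr_{k+1})$. The outputs along this path sum to at most $R$, so
$$R\ge G(Mr_1)-G(Mr_{N+1})-CS_i/\rho.$$
Now (11) follows from $Mr_1=x-M/K$, $\ 0<r_{N+1}<r_{\min}$, $\ G'\le2K$ and $M\le C/\rho$.

**Step 2: The reserve cannot be large.** We show that every node at time $i$ satisfies
$$R\le G(z)+CS_i/\rho\qquad\text{whenever }z\ge\max\{y,s_0\}\text{ and }f(z)\le M/m.\tag{12}$$
Follow early children as far as possible, with $r_k=r-k$ for $k=1,\dots,N$, and complete the last node. Let $\delta$ be the distortion on this instance. Then $\max\{f(z),1\}\le\delta\le A$. Hence $f(c)=\delta$ for some $c\in[s_0,\min\{z,s_2\}]$.

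Put $\bar m=q(z)/r\ge m$ and $\alpha(t)=q^{-1}(\bar mt)$. Then $\alpha(r)=z$ and $\alpha(t)/t=\bar mf(\alpha(t))$. Since $m_k\le\bar m$, we have $y_k\le\alpha(r_k)$. Therefore
$$p_{i+k}\le M_k\le\frac{y_k+\phi_k}{r_k}\le\bar mf(\alpha(r_k))+\frac{C\phi_k}{\rho}.$$
Every output on this instance is also at most $\delta\bar m$. Thus
$$p_{i+k}\le g(r_k)+C\phi_k/\rho,\qquad\text{where } g(t)=\bar m\min\{\delta,f(\alpha(t))\}.$$
The function $g$ is nonincreasing, so $\sum_{1\le k<N}g(r_k)\le\int_0^r g$. At most $r_{\min}+3$ risk times after $i$ are missing from this sum, and they contribute at most $C/\rho$. Substituting $s=\alpha(t)$ and using Lemma A.1(2),
$$\int_0^r g(t)\,dt=\delta\,q(c)+\int_c^z f(s)q'(s)\,ds\le c+G(z)-G(c).$$
By Lemma A.1(3), the budget left at the end is at most $h(\delta)=h(f(c))\le G(c)-c$. Adding it to the amount spent after time $i$ proves (12).

**Step 3: Bounding $\phi$.** At a node with $\phi>0$, (9) allows $z=y$ in (12). Together with (11) and $G'>1$, this gives
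$$\phi\le G(x)-G(y)\le CS_i/\rho.$$
Hence $S_{i-1}=S_i+\Phi_i\le(1+C/\rho)S_i$. The tree has at most $K\rho+1$ levels, and $S_i=1$ at the last one. It follows that $S_i\le C$ throughout, and so $\phi\le C/\rho$ at every node.

**Step 4: The root.** At the root, $q(y)=mr\le x\le y+C/\rho$. If $y>s_2$, then
$$s_2\,(1-f(y))\le q(y)-y\le C/\rho.$$
The function $f$ is nonincreasing, equals $1$ at $s_2$, and has a strictly negative right derivative there. For large $\rho$ we conclude that $y\le s_2+C/\rho$. This also holds trivially if $y\le s_2$. Consequently $x\le s_2+C/\rho$.

Apply (12) with $z=\max\{y,s_2\}$, for which $f(z)\le1\le M/m$. This gives $R\le G(s_2)+C/\rho$. Finally,
$$b\le i_0M+R\le\frac{\theta\rho+1}{\rho-1}\,x+R\le\theta s_2+G(s_2)+\frac C\rho.\qquad∎$$

### D.2 Proof of Theorem 4.2

With $U/L$ fixed, $\theta$ is fixed and $\rho$ is proportional to $L$. No feasible algorithm has ratio above one.

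**Part (a).** Section 3 shows that $\mathcal X_\sigma$ is attainable. Suppose a deterministic algorithm is $\gamma$-competitive for a fixed $\gamma\in(\mathcal X_\sigma,1)$, and let $\varepsilon=b(1-\gamma)<\varepsilon^*$. Its unspent budget lies in $[0,\varepsilon-\sigma\ln\delta]$, so $\delta\le A(\varepsilon)$. It therefore meets the target $(\varepsilon+\eta,A(\varepsilon))$ for every $\eta>0$, and Lemma 4.1 applies to this target. By (8) and continuity, $B(\varepsilon+\eta,A(\varepsilon))<b$ for some fixed $\eta>0$. This is a contradiction for large $L$.

**Part (b), impossibility.** We may assume $D<K$. Given a $\gamma$-competitive randomized algorithm with $\gamma>\mathcal X_0$, let $\bar p_i=\mathbb E[p_i]$. This number depends only on the first $i$ updates, so it defines a deterministic online algorithm. The inequalities $p_i\le Dp_j$ survive expectation, and $\gamma b\le\sum_i\bar p_i\le b$.

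Now take $\sigma=0$ and $\varepsilon_0=b(1-\mathcal X_0)$, so that $B(\varepsilon_0,D)=b$. Let $\kappa=\min\{2,(1-\mathcal X_0)/(1-\gamma)\}$, with $\kappa=2$ if $\gamma=1$. The outputs $\kappa\bar p_i$ meet the target $(\varepsilon_0,D)$ with budget $\kappa b\le2b$. Lemma 4.1 gives $\kappa\le1+O(1/L)$, and hence $\gamma\le\mathcal X_0+O(1/L)$.

**Part (b), attainability.** Let $\pi=2Kb/L$, which is below one for large $L$. With probability $\pi$, run the algorithm of Section 3 for $\sigma=0$ with budget $(1-\pi)b/\pi$. Its outputs are below one. Otherwise, output the constant $\pi b/U$. The expected spending is at most $b$, the cap is respected, and
$$\mathbb E[\mathrm{SOL}]\ge(1-\pi)b\,\mathcal X_0-\pi\sigma\ln K=b\,\mathcal X_0-O(1/L).$$

**Part (c).** Algorithm 1 has $b-\mathrm{SOL}\le(\ln K)/L$. Conversely, fix $\eta\in(0,1/2)$ with $1+\eta\le U/L$. Suppose that, for arbitrarily large $L$, some deterministic algorithm always has $b-\mathrm{SOL}\le(1-2\eta)(\ln K)/L$. Restrict it to instances whose updates lie in $[L,(1+\eta)L]$. On these,
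$$\ln\delta\le(1+\eta)(1-2\eta)\ln K\le(1-\eta)\ln K,$$
and the unspent budget tends to zero. This contradicts part (a) for $\sigma=0$, cap $K^{1-\eta}$ and initial interval $[L,(1+\eta)L]$, because (3) is then below one. ∎

## E Proofs of the Remarks

**Remark 3.4.** Round the updates inward to integers, which preserves the hypothesis. Let $j\ge1$ be the first time with $U_j-\Delta\le L_j$. This happens by time $\tau^*$. For $1\le i<j$, pass the interval $[L_i,U_i-\Delta]$ to the algorithm of Section 3. At time $j$, set
$$\tau'=\max\{\lceil L_{j-1}\rceil,\ U_j-\Delta,\ j\},$$
and pass $[\tau',\tau']$ until time $\tau'$.

We have $\tau^*-\Delta\le\tau'\le L_j\le\tau^*$. The number $\tau'$ also lies in the interval passed at time $j-1$. This is clear for $j=1$. For $j\ge2$ it follows from nesting and $j\le L_{j-1}+1\le U_{j-1}-\Delta$. So the algorithm sees a valid instance with $\tau'$ risk times.

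After time $\tau'$, repeat its smallest output, which is at most $b/L$. The total is at most $b(1+\Delta/L)$. Dividing every output by $1+\Delta/L$ restores the budget, preserves the distortion, and leaves $\mathrm{SOL}\ge b\,\mathcal X_\sigma-b\Delta/L$. ∎

**Remark 3.5.** On the tree of Appendix D.1, $\hat n_i=cr$ for a constant $c\in[1,K]$. Since $R_i=p_i\hat n_i$, we have $p_{i+1}/p_i=\hat n_i/(1+\hat n_{i+1})$. On moving to a child with parameter $r'$, this ratio equals
$$1+\frac{c-1}{1+cr'}\quad\text{(early child)},\qquad\qquad 1-\frac{1-c/K}{1+cr'}\quad\text{(late child)}.$$
Multiplying along the all-early path gives distortion $\Omega(\rho^{1-1/c})$. Multiplying along the all-late path gives $\Omega(\rho^{K/c-1})$. The first exponent is at least $(K-1)/(K+1)$ when $c\ge(K+1)/2$, and the second is at least that large otherwise. ∎
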